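# SHARP LOWER BOUNDS FOR CONVEX APPROXIMATIONS OF YOUNG MEASURES IN COARSE AND FINE COMPACTIFICATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A scalar variational problem on $\Omega\subset\mathbb R^n$ that is polynomial in the gradient can be relaxed by Young measures ($\kappa=\infty$) or by their moments up to a degree $2\kappa$. We determine what the choice of $\kappa$ costs when the measures live on a fixed large ball and the moment constraints hold almost everywhere. Consider a small $C^{\tau+1}$-ball of perturbations of an affine function, supported in a fixed interior cube. The least dimension of a convex set that approximates all their gradients with mean-square error $\varepsilon$ is of order $K^n(K+\varepsilon^{-1/(2\tau)})^n$, where $K=\min(\kappa,\varepsilon^{-1/2})$. Thus Young measures need $\varepsilon^{-n}$ unknowns for every $\tau$, while a fixed number of moments needs $\varepsilon^{-n/(2\tau)}$. Next, let the moments be element-wise polynomials of degree $r$, $1\le r<2\kappa$, on quasi-uniform meshes of size $d$. If the meshes are fitted to a piecewise smooth solution with positive volume fractions and a nondegenerate, non-affine pure phase, the energy error has the exact order $d^2\min(1,\kappa d)^{r-1}$. No choice of $r$ and $\kappa$ gives an order above $r+2$ for all smooth solutions.

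**Key Words.** Relaxed variational problems, convex compactifications, method of moments, saturation, widths.

**AMS Subject Classification:** 49J45, 65N30, 41A46, 90C22.

## 1 INTRODUCTION

Minimizing sequences of a nonconvex integral functional may oscillate, and their limit is then described by a Young measure. The relaxed problem can be discretized without losing its convex structure by restricting it to a finite-dimensional convex set of such measures, cf. [16, 17] for the general theory, [2, 4] for algorithms, and [10] for higher-order constructions. We study the limits of this procedure for the problem

$$(\mathscr P)\qquad\begin{cases}\text{Minimize}&\displaystyle\int_\Omega\varphi_1(x,\nabla u)+\varphi_0(x,u)\,\mathrm dx,\\ \text{subject to}&u|_{\partial\Omega}=u_{\rm D}.\end{cases}$$

Here $\Omega\subset\mathbb R^n$, $n\ge1$, is a bounded polyhedral Lipschitz domain, and $\varphi_1(x,\cdot)$ is a possibly nonconvex polynomial of degree at most $2k$ with bounded measurable coefficients. The Carathéodory function $\varphi_0$ is convex and $C^1$ in $u$, and $\varphi_0$, $\partial_u\varphi_0$ are bounded on bounded sets.

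Meziat, Roubíček and Patiño [11] replace the Young measure by its moments up to a degree $2\kappa\ge2k$. They take these constant on each element and impose the semidefinite constraints of Lasserre [9]. Their thesis is that a convex compactification becomes numerically efficient when it is coarse. They support it by a convergence analysis and by experiments, without rates. Two questions remain. Is the fine compactification inherently more expensive, or has it only been discretized badly? And how much can the coarse one gain from elements of higher degree?

Recent work on moment relaxations concerns other sources of error, such as the $O(\kappa^{-4})$ gap of the semidefinite hierarchy on a ball [3] or the gap of occupation-measure relaxations [7]. High-order methods like [5] start from an explicitly known convex envelope. The lower bounds closest to ours are the second-order barriers for positive linear operators due to Korovkin [8] and Videnskii [19], see also [13] for finite elements. We do not assume that the approximation depends linearly on the measure, and for finite $\kappa$ the second-order barrier no longer holds. We know of no earlier bounds that describe the dependence on $\kappa$.

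Section 2 fixes the setting. Section 3 contains three results, each with its precise hypotheses.

- Proposition 3.1 gives, up to constants and for all $\kappa\le\infty$, the least dimension of a convex set that is chosen in advance and reaches a given accuracy on a smoothness class. On the $C^2$ class, the fine compactification needs the square of the number of unknowns of a fixed coarse one, and more smoothness does not help it.
- Proposition 3.3 gives the exact energy error $d^2\min(1,\kappa d)^{r-1}$ of moments of degree $1\le r<2\kappa$, for nondegenerate piecewise smooth solutions on fitted meshes. For $r\ge2$, raising $\kappa$ therefore destroys accuracy.
- Proposition 3.4 shows that, for fixed $\kappa$, the worst-case order is at most $r+2$, whereas gradients of degree $r$ alone would allow $2r+2$. For $n=1$ and $u''\ne0$ it is $r+1$ if $r\le4\kappa-3$, and $r+2$ otherwise.

Section 4 applies Proposition 3.3 to the benchmark of [11]. One polynomial inequality is proved in the Appendix.

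Three ideas are borrowed. Averaging over a random family is a classical way to bound widths [14]. Testing with oscillating or peaked functions goes back to [8]. Restoring feasibility by mixing with an interior point is the principle of the limiters in [1, 20]; here that point has to be adapted to the scale $1/\kappa$.

## 2 MOMENT FIELDS AND THEIR DISCRETIZATION

Let $B=\{|s|\le\varrho\}\subset\mathbb R^n$ be fixed. We take $\varrho$ so large that the exact solutions considered below are supported in $B_0:=\{|s|\le\varrho/(4n)\}$. In all lemmas and proofs we normalize $\varrho=1$. Positive constants $c,C$, also those implied by $\asymp$, do not depend on $\kappa$, $d$, $\varepsilon$ unless stated otherwise.

Let $\Pi_l$ denote the polynomials in $s$ of degree at most $l$, and put

$$\Sigma_\kappa:=\big\{q_0+(\varrho^2-|s|^2)q_1;\ \ q_0\in\Pi_{2\kappa},\ q_1\in\Pi_{2\kappa-2}\text{ sums of squares}\big\}.$$

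Let $M_\kappa$ be the set of linear functionals $m$ on $\Pi_{2\kappa}$ with $m(1)=1$ and $m\ge0$ on $\Sigma_\kappa$. These are the constraints $\mathbb H_\kappa(m)\succeq0$, $\mathbb L_\kappa(m)\succeq0$ of [11]. We call $m$ *realizable* if it comes from a probability measure on $B$. By separation, this means that $m(1)=1$ and $m(f)\ge0$ whenever $f\ge0$ on $B$. We allow $\kappa=\infty$; then $M_\infty$ is the set of probability measures on $B$, see [15].

A *field of order $\kappa$* is a measurable map $x\mapsto m_x\in M_\kappa$ on $\Omega$. Its *moments* $x\mapsto m_x(f)$ are bounded functions. It is *admissible* if $m_x(s)=\nabla v(x)$ for some $v$ with the prescribed boundary values. For $\kappa\ge k$ its energy is

$$\hat\Phi(v,m):=\int_\Omega m_x(\varphi_1(x,\cdot))+\varphi_0(x,v)\,\mathrm dx.$$

We measure its distance from a gradient by the *defect*

$$D_\omega(m;u):=\int_\omega m_x\big(|s-\nabla u(x)|^2\big)\,\mathrm dx,\qquad D:=D_\Omega .$$

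To relate the two, let $(u,\nu)$ be an admissible pair of order $\infty$ that satisfies the optimality conditions with a Lipschitz multiplier $\sigma$, cf. [17]:

$$\operatorname{div}\sigma=\partial_u\varphi_0(x,u),\qquad E(x,s):=\varphi_1(x,s)-\nu_x(\varphi_1(x,\cdot))-\sigma\cdot(s-\nabla u)\ge0\ \text{ on }B.\tag{2.1}$$

Put $\Phi_*:=\hat\Phi(u,\nu)$. If $m_x(s)=\nabla v$, Green's formula gives

$$\begin{aligned}\hat\Phi(v,m)-\Phi_*={}&\int_\Omega m_x(E(x,\cdot))\,\mathrm dx+\int_{\partial\Omega}(\sigma\cdot\vec n)(v-u)\,\mathrm dS\\&+\int_\Omega\varphi_0(x,v)-\varphi_0(x,u)-\partial_u\varphi_0(x,u)(v-u)\,\mathrm dx .\end{aligned}\tag{2.2}$$

The last integral is nonnegative. Hence $\Phi_*$ is the relaxed minimum over Young measures on $B$.

Let $\mathcal T_d$, $d=2^{-j}d_0$, be triangulations that refine a fixed triangulation $\mathcal T$, with diameters at most $d$ and inradii at least $cd$. A field has *degree $r$* if, on every simplex of $\mathcal T_d$, all its moments are polynomials in $x$ of degree at most $r$. With $I_d$ the Lagrange interpolation of degree $r+1$, we consider

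$$(\mathscr{MP}^r_{d,\kappa})\qquad\begin{cases}\text{Minimize}&\hat\Phi(v,m),\\ \text{subject to}&m\text{ is a field of order }\kappa\text{ and degree }r,\\&m_x(s)=\nabla v(x),\quad v\in W^{1,\infty}(\Omega),\quad v|_{\partial\Omega}=I_du_{\rm D}.\end{cases}$$

The same problem restricted to realizable fields is denoted by $(\mathscr{RP}^r_{d,\kappa})$. The method of [11] is $(\mathscr{MP}^0_{d,\kappa})$.

We need three tools. The first serves the lower bounds. Let $T_j$ be the Chebyshev polynomials, and put $T_\xi(s):=\prod_iT_{\xi_i}(s_i)$ and $|\xi|:=\sum_i\xi_i$.

**Lemma 2.1.** *Let $m\in M_\kappa$ and $|a|\le1/2$.*

(i) *If $f$ is a univariate polynomial of degree at most $N\le2\kappa$ with $|f|\le1$ on $[-1,1]$, then*
$$\big|m(f(s_i))-f(a_i)-f'(a_i)(m(s_i)-a_i)\big|\le CN^2\,m\big((s_i-a_i)^2\big).$$

(ii) *If $|\xi|\le\kappa$, then $|m(T_\xi)-T_\xi(a)|^2\le C|\xi|^2\,m(|s-a|^2)$.*

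*Proof.* A polynomial in $s_i$ of degree at most $2\kappa$ that is nonnegative on $[-1,1]$ belongs to $\Sigma_\kappa$. This follows from the Markov–Lukács theorem [18, Theorem 1.21.1] and the identities $2(1\pm t)=(1\pm t)^2+1-t^2$ and $1-s_i^2=1-|s|^2+\sum_{j\ne i}s_j^2$.

Bernstein's inequality [6, Chapter 4] gives $|f'|\le CN$ and $|f''|\le CN^2$ on $[-\frac34,\frac34]$. Since $|a_i|\le\frac12$, we get on all of $[-1,1]$
$$|f(t)-f(a_i)-f'(a_i)(t-a_i)|\le CN^2(t-a_i)^2,\qquad (f(t)-f(a_i))^2\le CN^2(t-a_i)^2 .$$
Applying $m$ to the first inequality proves (i). For (ii), write
$$T_\xi(s)-T_\xi(a)=\sum_i\Big(\prod_{j<i}T_{\xi_j}(a_j)\Big)\big(T_{\xi_i}(s_i)-T_{\xi_i}(a_i)\big)P_i,\qquad P_i:=\prod_{j>i}T_{\xi_j}(s_j).$$
We have $1-P_i^2=\sum_{j>i}(1-T_{\xi_j}(s_j)^2)P_j^2\in\Sigma_\kappa$, so $m(P_i^2)\le1$. The Cauchy–Schwarz inequality for $m$ and the second inequality above finish the proof. □

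The other two tools serve the constructions. The next one is proved in the Appendix.

**Lemma 2.2.** *For each finite $\kappa$ there is a linear map $R:\Pi_{2\kappa}\to\Pi_{2\kappa}$ with $R1=1$ and the following properties.*

(i) *For $l\le2\kappa$, $R$ maps $\Pi_l$ into itself and $\|R\psi-\psi\|\le C_l\kappa^{-2}\|\psi\|$ on $\Pi_l$, where $\|\psi\|:=\max_B|\psi|$.*

(ii) *If $f\in\Pi_{2\kappa}$ is nonnegative on $B$, $|a|,|a'|\le1/2$, and $\zeta\in\mathbb C^n$, $|\zeta|\le1/(8\sqrt n)$, then*
$$|f(a'+\zeta)|+|Rf(a'+\zeta)|\le Ce^{C\kappa|\zeta|}\big(1+\kappa|a-a'|\big)^{n+3}Rf(a).$$

We write $f_\theta:=(1-\theta)f+\theta Rf$ for $0\le\theta\le1$. The bound (ii) holds for $f_\theta$ uniformly in $\theta$.

**Lemma 2.3.** *Let $m$ be a realizable field, $|\nabla v|\le1/(2n)$, and $|m_x(s)-\nabla v|\le\beta$ with $0<\beta\le1/(2n)$. Then there is a realizable field $m'$ with $m'_x(s)=\nabla v$ and $|m'_x(f)-m_x(f)|\le4n\beta\|f\|$. Its moments are linear combinations of $1$, the moments of $m$, and the components of $\nabla v$.*

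*Proof.* Put $t:=2n\beta$ and $y:=\nabla v+\frac{1-t}t(\nabla v-m_x(s))$, so that $|y|\le1/n$. Take
$$m'_x:=(1-t)m_x+t\sum_i\Big[\Big(\frac1{2n}+\frac{y_i}2\Big)\delta_{e_i}+\Big(\frac1{2n}-\frac{y_i}2\Big)\delta_{-e_i}\Big].\qquad\square$$

## 3 LOWER BOUNDS AND THEIR SHARPNESS

### 3.1 Arbitrary convex approximations

Fix an integer $\tau\ge1$, a closed cube $Q\subset\Omega$, and $s_0$ in the interior of $B_0$. Let $u_{\rm D}=s_0\cdot x$ and

$$\mathcal U_\tau:=\big\{s_0\cdot x+w;\ \ \operatorname{supp}w\subset Q,\ \|w\|_{C^{\tau+1}}\le\delta\big\},$$

where $\delta>0$ is so small that all gradients lie in $B_0$. Let $N_\kappa(\varepsilon)$ be the least dimension of a convex set $\mathcal K$ of fields of order $\kappa$ such that every $u\in\mathcal U_\tau$ has some $m\in\mathcal K$ with $D(m;u)\le\varepsilon$. A program whose variables parametrize such a set affinely has at least $N_\kappa(\varepsilon)$ variables.

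The defect is equivalent to an energy error in this setting. Suppose that $\varphi_1=\varphi(s)$ satisfies

$$\varphi(s)-\varphi(a)-\nabla\varphi(a)\cdot(s-a)\ge c|s-a|^2\quad\text{for }s\in B\text{ and }a\text{ near }s_0,\tag{3.1}$$

and that $\delta$ is small. Then $u\in\mathcal U_\tau$ solves the problem with the load $\varphi_0(x,v)=v\operatorname{div}\nabla\varphi(\nabla u)$. By (2.2), $\hat\Phi(v,m)-\Phi_*\asymp D(m;u)$ for all admissible realizable fields. Section 4 gives a nonconvex $\varphi$ satisfying (3.1).

**Proposition 3.1.** *There is $\varepsilon_0>0$ such that, for all $0<\varepsilon\le\varepsilon_0$ and $1\le\kappa\le\infty$,*

$$N_\kappa(\varepsilon)\asymp K^n\big(K+\varepsilon^{-1/(2\tau)}\big)^n,\qquad K:=\min(\kappa,\varepsilon^{-1/2}).\tag{3.2}$$

*The upper bound is attained by sets of admissible realizable fields. In particular, $N_\infty(\varepsilon)\asymp\varepsilon^{-n}$ for every $\tau$.*

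*Proof.* Put $L:=\varepsilon^{-1/(2\tau)}$. We begin with the lower bound. Let $\mathcal K$ be as above, of dimension $N$.

If a random vector $Z$ in a Hilbert space satisfies $\mathbb E\langle Z,h\rangle^2\le\gamma\|h\|^2$ for all $h$, then expansion in an orthonormal basis of a subspace $Y$ gives

$$\mathbb E\operatorname{dist}(Z,Y)^2\ge\mathbb E\|Z\|^2-\gamma\dim Y.\tag{3.3}$$

Choose a closed cube $Q'$ in the interior of $Q$. For an integer $M\ge1$ with $2nM\le\kappa$, put $\Xi:=\{M+1,\dots,2M\}^n$ and $H:=L^2(Q')^\Xi$. The vectors $(m_x(T_\xi))_{\xi\in\Xi}$, $m\in\mathcal K$, span a subspace $Y\subset H$ of dimension at most $N+1$. By Lemma 2.1(ii),

$$\operatorname{dist}\big((T_\xi(\nabla u))_{\xi\in\Xi},Y\big)^2\le CM^{n+2}\varepsilon\qquad\text{for all }u\in\mathcal U_\tau.\tag{3.4}$$

We apply this to two random families.

*Step 1: slowly varying gradients.* Write $s_0=(\cos\beta_i)_i$. Let $a,b$ be independent and uniformly distributed in $[0,\delta']^n$. The field $(\cos(\beta_i+a_ix_i+b_i))_i$ is a gradient. Subtract $s_0\cdot x$ from its potential and cut the difference off between $Q'$ and $\partial Q$. For a small fixed $\delta'$, this gives $u_{a,b}\in\mathcal U_\tau$ with that gradient on $Q'$ and with a perturbation of norm at most $\delta/2$. Let

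$$Z_\xi(x):=T_\xi(\nabla u_{a,b})=\prod_i\cos\big(\xi_i(\beta_i+a_ix_i+b_i)\big).$$

Averaging in $b$ shows that $\mathbb E\|Z\|^2\ge cM^n$.

Expand the cosines into exponentials. Then $\langle Z,h\rangle$ is the mean of $2^n$ sums which, up to the signs of the $\xi_i$, have the form
$$\sum_{\xi\in\Xi}e^{\mathrm i\xi\cdot(\beta+b)}\,\hat h_\xi(-\xi_1a_1,\dots,-\xi_na_n).$$
Here $\hat h_\xi$ is the Fourier transform of $h_\xi$ extended by zero. Integrate the squared modulus over $b\in[0,2\pi]^n$ and then over $a\in\mathbb R^n$. The Parseval and Plancherel identities and $\xi_i>M$ give $\mathbb E\langle Z,h\rangle^2\le CM^{-n}\|h\|^2$. By (3.3) and (3.4),

$$N+1\ge cM^{2n}\qquad\text{if }M^2\varepsilon\text{ is small enough}.\tag{3.5}$$

*Step 2: small ripples.* Let $L_1:=c_1L$, with $c_1$ to be fixed. Take a nonzero radial $\psi\in C_c^\infty(\mathbb R^n)$ and $\asymp L_1^n$ bumps $\psi_j:=L_1^{-\tau-1}\psi(L_1(x-x_j))$ with disjoint supports in $Q'$. Put $w:=\sum_j\pm\psi_j$, with independent random signs. If $\psi$ has small amplitude, then $u:=u_{0,b}+w\in\mathcal U_\tau$. With $G:=(\cos(\beta_i+b_i))_i$, we have on $Q'$

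$$T_\xi(\nabla u)=T_\xi(G)+Z_\xi+O(M^2L_1^{-2\tau}),\qquad Z_\xi:=\nabla T_\xi(G)\cdot\nabla w .$$

Apply the orthogonal projection of $H$ that subtracts mean values over $Q'$. It annihilates the first term and fixes $Z$. For the image $Y'$ of $Y$, (3.4) yields
$$\operatorname{dist}(Z,Y')^2\le CM^{n+2}L_1^{-2\tau}\big(\varepsilon L_1^{2\tau}+M^2L_1^{-2\tau}\big).$$
Next,
$$\partial_iT_\xi(G)=\frac{\xi_i\sin(\xi_i(\beta_i+b_i))}{\sin(\beta_i+b_i)}\prod_{l\ne i}\cos(\xi_l(\beta_l+b_l)).$$
Since $\psi$ is radial, $\|Z_\xi\|^2=\frac1n|\nabla T_\xi(G)|^2\|\nabla w\|_{L^2}^2$. Hence $\mathbb E\|Z\|^2\ge cM^{n+2}L_1^{-2\tau}$.

The denominator above is bounded away from zero and independent of $\xi$. Without it, the functions belonging to different $\xi$ are orthogonal on $[0,2\pi]^n$. Averaging first over the signs and then over $b$, we obtain
$$\mathbb E\langle Z,h\rangle^2\le CM^2\sum_{j,i,\xi}\langle\partial_i\psi_j,h_\xi\rangle^2\le CM^2L_1^{-2\tau-n}\|h\|^2 .$$
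Fix $c_1$ so that $\varepsilon L_1^{2\tau}=c_1^{2\tau}$ is small. Since $M^2L_1^{-2\tau}=c_1^{-2\tau}M^2\varepsilon$, (3.3) gives

$$N+1\ge c(ML)^n\qquad\text{if }M^2\varepsilon\text{ is small enough}.\tag{3.6}$$

Now take $M:=\lfloor cK\rfloor$ with $c$ small. If $M\ge1$, then (3.5) and (3.6) give $N+1\ge cK^n(K+L)^n$. If $M=0$, then $K$ is bounded. In that case apply (3.3) in $L^2(Q')$ to $Z=\partial_1w$, with $b=0$, and to the span of the functions $m_x(s_1)-s_{0,1}$. Here $\|Z\|^2\asymp L_1^{-2\tau}$, $\gamma\le CL_1^{-2\tau-n}$, and the squared distance is at most $\varepsilon$. So $N+1\ge cL^n$. As $L$ is large, the lower bound in (3.2) follows in both cases.

For the upper bound it suffices to reach $D\le C\varepsilon$, because a constant factor in $\varepsilon$ changes (3.2) only by a constant factor. Let $c_2$ be a small constant, fixed in Step 4.

*Step 3: the case $\kappa\sqrt\varepsilon>c_2$.* Take $d\asymp\sqrt\varepsilon$. Let $\mathcal K$ consist of the admissible, element-wise constant Young measures supported in $B\cap d\mathbb Z^n$. Its dimension is at most $Cd^{-2n}\asymp\varepsilon^{-n}$. Given $u$, let $v$ be its piecewise affine interpolant. On each simplex, write $\nabla v$ as a convex combination of the vertices of its lattice cell. This field has $D\le Cd^2$.

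*Step 4: the case $\kappa\sqrt\varepsilon\le c_2$.* After a dilation, $\bar\Omega\subset(-\pi,\pi)^n$. Fix a real even kernel $V$ with $\hat V\in C_c^\infty(\mathbb R^n)$ and $\hat V=1$ on $[-2,2]^n$, and put $V_\Lambda:=\Lambda^nV(\Lambda\,\cdot)$. Convolution with $V_\Lambda$ maps $2\pi$-periodic functions to trigonometric polynomials of degree at most $C\Lambda$. It reproduces those of degree at most $2\Lambda$.

Let $u=s_0\cdot x+w\in\mathcal U_\tau$, with $w$ extended periodically. Fix $\chi\in C_c^\infty(\Omega)$ equal to $1$ near $Q$, and put
$$p:=s_0+\nabla(V_L*w),\qquad v:=s_0\cdot x+\chi\,(V_L*w).$$
The vanishing moments and the rapid decay of $V$ give

$$|p-s_0-\nabla w|\le C\sqrt\varepsilon\ \text{ on }\mathbb R^n,\qquad|\nabla v-p|\le C\varepsilon\ \text{ on }\Omega.\tag{3.7}$$

Moreover $|\partial^\alpha p|\le C$ for $|\alpha|\le\tau$. By Bernstein's inequality, $|\partial^\alpha p|\le C(CL)^{|\alpha|-\tau}$ for $|\alpha|>\tau$. Summing the Taylor series, we get for real $x$ and complex $\zeta$ with $\max_i|\zeta_i|\le y\le1$
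$$|p(x+\zeta)-p(x)|\le C\big(y+\sqrt\varepsilon\,e^{C_1Ly}\big).$$
Define $y$ by $e^{C_1Ly}=c_3/(\kappa\sqrt\varepsilon)$, where $c_3$ is small and $c_2\le c_3/2$. Then $c/L\le y\le C\log(1/\varepsilon)/L$. The last bound becomes $C(y+c_3/\kappa)$, which is below $1/(8\sqrt n)$ for small $c_3$ and $\varepsilon_0$.

Let $f\in\Pi_{2\kappa}$ be nonnegative on $B$, and put $F:=f_\theta\circ p$. For fixed $x$ use the weighted norm
$$\|F\|_x:=\sup_{x'\in\mathbb R^n}\frac{|F(x')|}{(1+\kappa|x'-x|)^{n+3}}.$$
Lemma 2.2(ii), the Lipschitz bound on $p$, and Cauchy's estimates give
$$\|\partial^\alpha F\|_x\le C\,\alpha!\,y^{-|\alpha|}e^{C\kappa y}\,Rf(p(x)).$$
Let $A$ be convolution with $V_\Lambda$, where $\Lambda:=C_2(\kappa+L)$ and $C_2\ge1$. Since $\Lambda\ge\kappa$, the mean value theorem gives $\|(I-A)F\|_x\le C_3\Lambda^{-1}\max_i\|\partial_iF\|_x$ for every smooth periodic $F$, with $C_3$ depending only on $V$ and $n$. As $A$ commutes with derivatives, iteration gives
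$$|(I-A)^jF(x)|\le C\Big(\frac{C_3j}{\Lambda y}\Big)^je^{C\kappa y}Rf(p(x)).$$
Take $j:=\lfloor\Lambda y/(eC_3)\rfloor$. For large $C_2$ we have $j\ge1$, and the right-hand side is at most
$$Ce^{-2C_1Ly}Rf(p(x))=C_4\kappa^2\varepsilon\,Rf(p(x)).$$
The constant $C_4$ is independent of $\theta$ and $c_2$. Put $\theta:=C_4\kappa^2\varepsilon$, fix $c_2$ so that $\theta\le1$, and define for all $f\in\Pi_{2\kappa}$
$$m_x(f):=\big[I-(I-A)^j\big](f_\theta\circ p)(x).$$
Then $m_x(1)=1$, and $m_x(f)\ge(1-\theta)f(p(x))\ge0$ if $f\ge0$ on $B$. So $m$ is realizable. Its moments are trigonometric polynomials of degree at most $C\Lambda$.

If $\psi\in\Pi_2$, then $\psi_\theta\circ p$ has degree at most $CL$, so $A$ reproduces it when $C_2$ is large. By Lemma 2.2(i),
$$|m_x(\psi)-\psi(p(x))|\le C\theta\kappa^{-2}\|\psi\|\le C\varepsilon\|\psi\|.$$
Together with (3.7), this gives $D(m;u)\le C\varepsilon$ and $|m_x(s)-\nabla v|\le C\varepsilon$. Lemma 2.3 now provides an admissible realizable $m'$ with $D(m';u)\le C\varepsilon$.

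All moments of $m'$ lie in the span $X$ of the functions $t$ and $\partial_i(\chi t)$, where $t$ is a trigonometric polynomial of degree at most $C\Lambda$. This space does not depend on $u$. The admissible realizable fields with moments in $X$ form a convex set of dimension at most $\dim\Pi_{2\kappa}\cdot\dim X\le C\kappa^n(\kappa+L)^n$. □

### 3.2 Element-wise polynomial moments

For finite elements a lower bound holds for each individual solution. The obstruction is local and uses only one marginal of the field.

**Lemma 3.2.** *Let $\omega\subset\Omega$ be an open ball, let $u\in C^2(\omega)$ be non-affine with $\nabla u\in B_0$, and let $r\ge1$. Then, for all small $d$, all $\kappa\le\infty$ with $2\kappa\ge r+1$, and all fields $m$ of order $\kappa$ and degree $r$,*
$$D_\omega(m;u)\ge c\,d^2\min(1,\kappa d)^{r-1}.$$

*Proof.* On a smaller ball we have $c_0\le|\partial_j\partial_iu|\le C$ for some $i,j$ and $c_0>0$. Each simplex in this ball contains an axis-parallel cube of side $2h\asymp d$, and these cubes have total volume at least $c$. By Fubini's theorem it suffices to treat a segment $x+te_j$, $|t|<h$, in such a cube. Write $g(t):=\partial_iu(x+te_j)$, $a:=g(0)$, and $s$ for $s_i$. We have to bound from below

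$$\eta:=\frac1{2h}\int_{-h}^hm_t\big((s-g(t))^2\big)\,\mathrm dt.\tag{3.8}$$

The barycentre $p(t):=m_t(s)$ is a polynomial of degree at most $r$, and
$$m_t((s-g)^2)=m_t((s-p)^2)+(p-g)^2.$$

We may assume $\eta\le(c_0h/4)^2$. On $(-1,1)$, the function $(g(hy)-a)/h$ is bounded, and its root-mean-square distance from the constants is at least $c_0/\sqrt3$. The polynomial $P(y):=(p(hy)-a)/h$ is within $c_0/4$ of it. So $P$ lies in a fixed compact set of nonconstant polynomials of degree at most $r$. In particular $|p|\le1/2$ for small $h$. Since $P^{r+1}$ has degree greater than $r$, compactness gives

$$\operatorname{dist}_{L^1(-1,1)}\big(P^{r+1},\{\text{polynomials of degree}\le r\}\big)\ge c.\tag{3.9}$$

Let $N:=\min(\lfloor2\kappa/(r+1)\rfloor,\lfloor c_1/h\rfloor)\ge1$, with $c_1$ small. There is a polynomial $q$ of degree at most $N$ with
$$q(a)=0,\qquad|q'(a)|\ge N/4,\qquad|q|\le2\ \text{ on }[-1,1].$$
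For $N=1$ take $q=s-a$. Otherwise write $a=\cos\beta$. Since $|\sin N\beta|+|\sin(N-1)\beta|\ge|\sin\beta|$, one of $T_N-T_N(a)$ and $T_{N-1}-T_{N-1}(a)$ will do.

Put $f:=q^{r+1}$, which has degree at most $2\kappa$. Bernstein's inequality gives
$$f(p(hy))=(q'(a)h)^{r+1}\big(P(y)+O(Nh)\big)^{r+1}.$$
The function $m_t(f)$ is a polynomial of degree at most $r$. For small $c_1$, (3.9) and Lemma 2.1(i) at the point $p(t)$ therefore yield
$$c(Nh)^{r+1}\le\frac1{2h}\int_{-h}^h|m_t(f)-f(p(t))|\,\mathrm dt\le CN^2\eta .$$
Thus $\eta\ge ch^2(Nh)^{r-1}$, and $Nh\ge c\min(1,\kappa d)$. □

For the two-sided estimate we assume the following about a solution $(u,\nu)$ satisfying (2.1).

**(S)** On each closed simplex of $\mathcal T$, $\nu_x=\sum_j\lambda_j(x)\delta_{a_j(x)}$ is a finite sum with $\lambda_j,a_j\in C^{r+1}$, $\lambda_j>0$ and $a_j\in B_0$.

**(N)** On some ball $\omega$, $u$ is $C^2$ and non-affine, and $E(x,s)\ge c_0|s-\nabla u(x)|^2$ for $s\in B$, with $c_0>0$.

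Condition (S) allows microstructure, and also jumps across the faces of $\mathcal T$. Condition (N) asks for a nondegenerate pure phase somewhere.

**Proposition 3.3.** *Let $r\ge1$, and let* (2.1), (S) *and* (N) *hold. Then, for all small $d$ and all $\kappa\le\infty$ with $\kappa\ge k$ and $2\kappa\ge r+1$,*

$$\inf(\mathscr{RP}^r_{d,\kappa})-\Phi_*\asymp d^2\min(1,\kappa d)^{r-1}.\tag{3.10}$$

*The same holds for $(\mathscr{MP}^r_{d,\kappa})$ provided that $E(x,\cdot)\in\Sigma_\kappa$ a.e. in $\Omega$ and $E(x,\cdot)-c_0|s-\nabla u(x)|^2\in\Sigma_\kappa$ a.e. in $\omega$; this is automatic for $n=1$. The upper bounds need neither* (N) *nor $2\kappa\ge r+1$.*

*Proof.* Denote the right-hand side of (3.10) by $\beta$, so that $\beta\ge d^{r+1}$. By (S), $u$ is $C^{r+2}$ on each simplex of $\mathcal T$.

For a feasible pair, the boundary term in (2.2) is $O(d^{r+2})$. The first term is at least $c_0D_\omega(m;u)$, by realizability or by the assumption on $\Sigma_\kappa$. Lemma 3.2 gives the lower bound.

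For the upper bound we construct a realizable field of degree $r$ with

$$|m_x(\psi)-\nu_x(\psi)|\le C\beta\|\psi\|\qquad\text{for }\psi\in\Pi_{2k}.\tag{3.11}$$

This suffices. Indeed, $v:=I_du$ satisfies $\|v-u\|_{W^{1,\infty}}\le Cd^{r+1}$, so Lemma 2.3 turns $m$ into a feasible field of degree $r$ with energy at most $\Phi_*+C\beta$.

Let $c_1\le1$ be a small constant. If $\kappa d>c_1$, interpolate $\nu$ affinely on each simplex between its values at the vertices. This is a field of probability measures with error $O(d^2)$ in (3.11).

Let $\kappa d\le c_1$. On a simplex $S\in\mathcal T_d$, let $J$ denote the Taylor polynomial in $x$ of degree $r$ at the barycentre of $S$. Define
$$m_x(f):=J\Big[\sum_j\lambda_j\,f_\theta(a_j)\Big](x).$$
Clearly $m_x(1)=1$. Let $f\ge0$ on $B$. Lemma 2.2(ii) and Cauchy's estimates with radius $c/\kappa$ give
$$|\partial^\alpha f_\theta(a_j(x'))|\le C\kappa^{|\alpha|}Rf(a_j(x))\qquad\text{for }x,x'\in S,\ |\alpha|\le r+1 .$$
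Since $\lambda_j\ge c$, the Taylor remainder at $x$ is at most
$$C_1(\kappa d)^{r+1}\sum_j\lambda_j(x)Rf(a_j(x)),$$
with $C_1$ independent of $\theta$ and $c_1$. Put $\theta:=C_1(\kappa d)^{r+1}$, and fix $c_1$ so that $\theta\le1$. Then $m_x(f)\ge(1-\theta)\nu_x(f)\ge0$, so $m$ is realizable.

For $\psi\in\Pi_{2k}$, Lemma 2.2(i) shows that $\psi_\theta\in\Pi_{2k}$ and $\|\psi_\theta-\psi\|\le C\theta\kappa^{-2}\|\psi\|\le C\beta\|\psi\|$. The Taylor remainder for $\psi_\theta$ is $O(d^{r+1})\|\psi\|$. This proves (3.11). □

### 3.3 Fixed relaxation order

The restriction $2\kappa\ge r+1$ in Lemma 3.2 is necessary. If $2\kappa\le r$ and $u$ is quadratic, the moments of $\delta_{\nabla u(x)}$ already have degree $r$. One might hope that a very coarse compactification then recovers the order $2r+2$ of $\|\nabla(u-I_du)\|_{L^2}^2$. In the worst case it gains at most one order over $r+1$. In this subsection $\kappa$ is finite and fixed, and constants may depend on it.

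**Proposition 3.4.** *Let $r\ge1$. Put $\alpha:=r+1$ if $r\le4\kappa-3$, and $\alpha:=r+2$ otherwise.*

(i) *Let $\nabla u\in B_0$, and let $\partial_1u=g(x_1)$ on some ball. Here $g(t)=be^t$ if $\alpha=r+1$, and $g(t)=b/(t+A)$ if $\alpha=r+2$, with $b\neq0$ and $x_1+A\ge1$ on the ball. Then, for small $d$, every field of order $\kappa$ and degree $r$ has $D(m;u)\ge cd^\alpha$.*

(ii) *Let $n=1$, $u\in C^{r+2}(\bar\Omega)$, $u'\in B_0$ and $u''\ne0$ on $\bar\Omega$. Then, for small $d$, there is a realizable field of order $\kappa$ and degree $r$, admissible for the boundary values of $u$, with $D(m;u)\le Cd^\alpha$.*

*Proof.* (i) As before, it suffices to bound $\eta$ in (3.8) on segments parallel to $e_1$. We use the following consequence of taking finite differences. If $|F^{(j+1)}|\ge c$ on an interval of length $2h$, then the mean distance of $F$ from the polynomials of degree at most $j$ is at least $c'h^{j+1}$.

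For $g=b/(t+A)$ we have
$$(t+A)\,m_t\big((s-g)^2\big)=\big[(t+A)m_t(s^2)-2b\,m_t(s)\big]+\frac{b^2}{t+A}.$$
The bracket is a polynomial of degree at most $r+1$. Hence $\eta\ge ch^{r+2}$.

For the exponential, centre the segment at $t=0$, which changes $b$ by a factor $\asymp1$. Put $l:=\lfloor r/2\rfloor+2$ and $f(s):=(s-g(0))^l$. Then $l\le2\kappa$ because $r\le4\kappa-3$, and $l\le r+1$. The function $f(g(t))=b^l(e^t-1)^l$ has a nonzero derivative of order $r+1$ at $0$, and $|f'(g(t))|\le Ch^{l-1}$. Lemma 2.1(i) at the point $g(t)$ gives
$$ch^{r+1}\le\frac1{2h}\int_{-h}^h|m_t(f)-f(g(t))|\,\mathrm dt\le C\big(h^{l-1}\sqrt\eta+\eta\big).$$
Since $2(r+2-l)=2\lceil r/2\rceil\le r+1$, it follows that $\eta\ge ch^{r+1}$.

(ii) If $\alpha=r+1$, use the construction (3.11) with $k=1$ and $\nu=\delta_{u'}$, followed by Lemma 2.3. So let $r\ge4\kappa-2$. Then $l:=r+2-2\kappa$ satisfies $2l\ge r+2$.

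On an element $S$, let $t$ be the coordinate centred at the midpoint, and let $G$ be the Taylor polynomial of $u'$ of degree $r$. We seek $p=G+\sum_{i=l}^rw_it^i$ such that the coefficient of $t^{r+1}$ in $(p-p(0))^j$ vanishes for $j=2,\dots,2\kappa$. Since $2l>r+1$, these equations are linear in $w$. The $j$-th one involves only $w_i$ with $i\le r+2-j$, and the coefficient of $w_{r+2-j}$ is $jG'(0)^{j-1}$. The system is thus triangular, and $|u''|\ge c$ makes its solution uniformly bounded.

Add a constant to $p$ so that $\int_S(p-u')=0$. This leaves $p-p(0)$ unchanged, and $|p-u'|\le Cd^l$. The resulting piecewise polynomial is the derivative of a function $v$ that agrees with $u$ at all nodes.

For every $f\in\Pi_{2\kappa}$, the polynomial $f\circ p$ has no term $t^{r+1}$. Put $m_x(f):=J[f_\theta\circ p](x)$. For $f\ge0$ on $B$, Lemma 2.2(ii) bounds the Taylor remainder by $C_1d^{r+2}Rf(p(x))$. With $\theta:=C_1d^{r+2}$, the field $m$ is therefore realizable, and $|m_x(f)-f(p(x))|\le Cd^{r+2}\|f\|$ for all $f\in\Pi_{2\kappa}$. Lemma 2.3 gives an admissible field with $D\le C(d^{2l}+d^{r+2})\le Cd^{r+2}$. □

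### 3.4 Remarks

**Remark 3.5.** The discretization of [11] has $O(\kappa^nd^{-n})$ unknowns and defect $O(d^2)$ on $\mathcal U_1$. By (3.2), its size is optimal on this class whenever $\kappa\le1/d$. For $\kappa=\infty$, the lowest-order scheme of Step 3 is optimal on every $\mathcal U_\tau$. The bound $\varepsilon^{-n}$ comes from Step 1 alone, hence from a $2n$-parameter family of $C^\infty$ functions.

**Remark 3.6.** A convenient way to ensure $m_x\in M_\kappa$ on a simplex is to write $m_x=\sum_jb_j(x)m_j$, with Bernstein polynomials $b_j$ of degree $r$ and $m_j\in M_\kappa$. This forfeits the higher order. By the Markov–Lukács theorem, each marginal of $m_j$ comes from a measure on $[-\varrho,\varrho]$. So the marginals of $m$ extend to fields of order $\infty$ and degree $r$. The proof of Lemma 3.2 then gives $D_\omega\ge cd^2$, for every $\kappa\ge1$.

**Remark 3.7.** Proposition 3.1 concerns sets chosen before the load is known, so it does not restrict adaptive active-set strategies such as [4]. Methods that impose the moment constraints only at quadrature points are not covered by any of the bounds. The constants depend on $\varrho$. For $n\ge2$ and $r\ge4\kappa-2$, we have located the worst-case order only between $r+1$ and $r+2$.

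## 4 ILLUSTRATIVE EXAMPLE: THE BROKEN EXTREMAL

The benchmark in [11] is a planar version of Tartar's example, cf. [12]. Let $\Omega=(0,1)^2$, $e=(\sqrt3/2,1/2)$ and $\xi=e\cdot x-\frac12$. The data are

$$\varphi_1(s)=|s-e|^2|s+e|^2=(|s|^2-1)^2+4(e^\perp\cdot s)^2,$$
$$\varphi_0(x,u)=(u-g(\xi))^2,\qquad g(\xi)=-\tfrac3{128}\xi^5-\tfrac13\xi^3 .$$

The boundary values are those of the following solution, where primes denote derivatives in $\xi$.

For $\xi<0$ we have $u=g(\xi)$ and $\sigma=0$. The measure $\nu$ has the atoms $\pm e$ with weights $(1\pm g')/2\ge1/3$. Here $E=\varphi_1$ is a sum of squares.

For $\xi>0$ we have $u=\xi+\xi^3/24$, $\nu=\delta_{\nabla u}$ and
$$\sigma=4u'(u'^2-1)e=\big(\xi^2+\tfrac3{16}\xi^4+\tfrac1{128}\xi^6\big)e .$$
Thus $\sigma$ is Lipschitz and $\operatorname{div}\sigma=2(u-g)$ in $\Omega$. For every $a\in\mathbb R^2$,

$$\varphi_1(s)-\varphi_1(a)-\nabla\varphi_1(a)\cdot(s-a)=(|s|^2-|a|^2)^2+2(|a|^2-1)|s-a|^2+4\big(e^\perp\cdot(s-a)\big)^2 .$$

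This proves (3.1) whenever $|s_0|>1$. With $a=\nabla u(x)$ it also proves (2.1), (N) and the two conditions on $\Sigma_\kappa$, for any ball $\omega$ with closure in $\Omega\cap\{\xi>0\}$.

Condition (S) holds if $\varrho\ge9$ and $\mathcal T$ resolves the line $\xi=0$; the meshes used for the computations in [11] do not resolve it. On such fitted meshes, Proposition 3.3 gives

$$\inf(\mathscr{MP}^r_{d,\kappa})-\Phi_*\asymp d^2\min(1,\kappa d)^{r-1}\qquad\text{for }r\ge1,\ \ \kappa\ge\max\big(2,\tfrac{r+1}2\big).$$

For cubic moments, for instance, the error is of order $d^4$ if $\kappa=2$, of order $d^3$ if $\kappa\asymp d^{-1/2}$, and of order $d^2$ if $\kappa\ge1/d$.

## APPENDIX: PROOF OF LEMMA 2.2

Put $W(y):=\kappa^n(1+\kappa|y|)^{-n-3}$. Let $\rho$ be the probability density on $\{|y|\le1/4\}$ proportional to $W$; the factor is $\asymp1$. Define
$$Rf(a):=\Big(1-\frac1{2\kappa^3}\Big)\int f(a+y)\rho(y)\,\mathrm dy+\frac1{2\kappa^3|B|}\int_Bf\,\mathrm ds .$$
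Then $R1=1$, and $R$ does not raise degrees. Since $\rho$ is even and $\int|y|^2\rho\le C\kappa^{-2}$, Taylor's formula gives (i).

For (ii), put $[f]_a:=\int_B|f(s)|W(s-a)\,\mathrm ds$. We have $W\ge c\kappa^{-3}$ for $|y|\le2$, and $W\le C\kappa^{-3}$ for $|y|\ge1/4$. Therefore

$$Rf(a)\asymp[f]_a\qquad\text{if }f\ge0\text{ on }B\text{ and }|a|\le1/2.\tag{A.1}$$

Let $b:=1/(4\sqrt n)$. We claim that

$$|f(a+\zeta)|\le Ce^{C\kappa|\zeta|}[f]_a\qquad\text{for }f\in\Pi_{2\kappa},\ |a|\le3/4,\ |\zeta|\le b/2.\tag{A.2}$$

The cube $Q_a:=a+[-b,b]^n$ lies in $B$. The function $F(t):=f(a+b(\sin t_1,\dots,\sin t_n))$ is a trigonometric polynomial of degree at most $2\kappa$ in each variable. Thus $F=V_\kappa*F$, with the kernel $V$ of Step 4, and this identity extends to complex arguments. The Paley–Wiener estimate
$$|V(z)|\le Ce^{C|\operatorname{Im}z|}(1+|\operatorname{Re}z|)^{-3n-3}$$
gives
$$|F(z)|\le Ce^{C\kappa|z|}\,\kappa^n\int_{\mathbb R^n}|F(t)|(1+\kappa|t|)^{-3n-3}\,\mathrm dt,\qquad z\in\mathbb C^n .$$

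On $[-1,1]^n$ the substitution $s_i=a_i+b\sin t_i$ is bi-Lipschitz. So this part of $\kappa^n\int$ is at most $C[f]_a$. The remaining part is at most $C\kappa^{-2n-3}\max_{Q_a}|f|$. By Markov's inequality [6, Chapter 4], $|f|$ is at least half of this maximum on a subset of $Q_a$ of volume $c\kappa^{-2n}$. Hence
$$\max_{Q_a}|f|\le C\kappa^{2n}\int_{Q_a}|f|\le C\kappa^{2n+3}[f]_a .$$
Taking $z_i=\arcsin(\zeta_i/b)$, for which $|z|\le2|\zeta|/b$, proves (A.2).

One of $|y|$ and $|s-y|$ is at least $|s|/2$, so $W*W\le CW$. Let $|a'|\le1/2$. Applying (A.2) at $a'$ and at the points $a'+y$, $|y|\le1/4$, we obtain
$$|f(a'+\zeta)|+|Rf(a'+\zeta)|\le Ce^{C\kappa|\zeta|}[f]_{a'}.$$
Finally $[f]_{a'}\le(1+\kappa|a-a'|)^{n+3}[f]_a$, and (A.1) gives (ii). □
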